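# Minimax Rates for Testing Many Composite Null Hypotheses Under Shape Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation and pleiotropy studies ask, for each of $J$ sets of $K$ tests, whether all $K$ null hypotheses are false. Sun, McCaw and Lin (2023) proposed a Gaussian mixture whose local false discovery rate (lfdr) is monotone in the evidence, and asked whether shape constraints could replace normality. We determine the minimax rates for this problem. We assume that $K$ is fixed and that, given the effects, the p-values in a set are independent with arbitrary non-increasing densities. An oracle's true discoveries are counted under the usual convention that p-values above $1/2$ are attributed to the null. Our rates are sharp up to powers of the number $m\ge\log_2J$ of binary digits recorded, among procedures that control the marginal false discovery rate.

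For independent sets, the best monotone rejection region with $r$ discoveries can be matched, in power and in error level, to accuracy $r^{-K/(3K-2)}$. For the unrestricted lfdr oracle the accuracy is $\min\{1,r^{-1/3}(s/r)^{(K-2)/(3K-3)}\}$, where $s$ sets contain an association. Both rates are attained with finite-sample false discovery rate control, by procedures that use exhaustive search. For $K\ge3$ there is a transition at $r=s^{(K-2)/(2K-3)}$. Well above it, nearly all of the lfdr oracle's power is attainable. Well below it, only a vanishing fraction is attainable in the worst case. The results extend to locally dependent sets.

## 1 Introduction

Mediation, pleiotropy and replicability studies lead to a common testing problem. Each of $J$ features, typically genetic variants, carries a set of $K$ p-values. A feature is of interest only if all $K$ individual null hypotheses are false. Under the complementary composite null, up to $K-1$ effects can have any size, so tests calibrated to the least favorable case are often very conservative.

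Many methods recover power by learning from the other features (Dai et al. 2022; Liu et al. 2022; Wang et al. 2022; Deng et al. 2024). Recently, Liu and Lin (2026) estimated the type I error of the regions $\{\max_kp_k\le t\}$ nonparametrically. They proved minimax properties of that estimator and asymptotic false discovery rate (FDR) control. The most powerful region, however, is generally not a cube. It is a level set of the lfdr (Sun and Cai 2007; Heller and Yekutieli 2014), which depends on an unknown $K$-variate density.

Sun, McCaw and Lin (2023) observed that flexible estimates of this density can lose control of the FDR. They can also give *incongruous* results, in which a feature is ranked below another whose evidence is weaker in every coordinate. Their conditionally symmetric multidimensional Gaussian mixture model (csmGmm) excludes such results through parametric restrictions. They left open whether shape constraints could replace normality without giving up performance and interpretability.

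Existing work on shape constraints covers only parts of this question. Soloff et al. (2024) obtain optimal regret for a single p-value with a monotone density. The replicability method of arXiv:2310.09701 uses one monotone non-null density per study, so effect sizes are independent across studies given the association pattern. Allowing dependent effect sizes leads to the scale mixtures of uniforms of Pavlides and Wellner (2012). For these, Kim et al. (2024) prove nearly cube-root rates of density estimation when the density is bounded above and away from zero. Such global rates say little about a region that contains a few hundred of several million features. To our knowledge, minimax rates for the testing problem were not known.

This paper makes three contributions. Throughout, the p-values within a set are conditionally independent with non-increasing densities, and oracle discoveries are counted as in Section 2.2. We state the rates here for independent sets and omit powers of the recording precision $m$. The lower bounds concern procedures that control the marginal FDR.

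1. We construct a procedure that controls the FDR in finite samples, never reports an incongruous list, and matches every monotone region with $r$ discoveries to accuracy $r^{-K/(3K-2)}$. This rate is optimal. Its exponent exceeds $1/3$ in every dimension, and it does not depend on how rare the signals are.
2. We find the optimal accuracy against the unrestricted lfdr oracle. It is $\min\{1,r^{-1/3}(s/r)^{(K-2)/(3K-3)}\}$, where $s$ is the number of features with any association. It is attained without knowing $s$.
3. For $K\ge3$, we show that this oracle can make polynomially many discoveries while no procedure attains more than a vanishing fraction of that number.

The requirement that Sun, McCaw and Lin introduced for interpretability therefore also changes the rate at which a good rejection region can be learned.

Section 2 defines the model and the benchmarks. Section 3 states the theorems, Section 4 describes the procedures, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

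## 2 Model and Benchmarks

### 2.1 Shape-Constrained Two-Group Model

Fix $K\ge2$ and a level $q\in(0,1/2)$, and let $J>1/q$. Write $[n]=\{1,\dots,n\}$. We assume that the p-values $P_{jk}$ are recorded to $m$ binary digits, where $2^m\ge J$. Thus we observe
$$X_{jk}=\lceil2^mP_{jk}\rceil\in[2n],\qquad n=2^{m-1}.$$
Procedures and oracles use the same recorded values. If $m$ is a multiple of $\log J$, powers of $m$ are logarithmic factors.

Set $j$ has an association configuration $H_j\in\{0,1\}^K$ and probability mass functions $g_j=(g_{j1},\dots,g_{jK})$ on $[2n]$. These may be fixed or random. The composite null is false when $H_j=(1,\dots,1)$. We make two assumptions.

**(A1)** Given $(H_j,g_j)$, the $X_{jk}$ are independent with mass functions $g_{jk}$. The function $g_{jk}$ is uniform if $H_{jk}=0$ and non-increasing if $H_{jk}=1$.

**(A2)** The indices $j$ can be divided into $b$ classes so that the triples $(H_j,g_j,X_j)$ are independent within each class.

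Assumption (A1) covers two-sided tests based on independent Gaussian statistics, with any joint distribution of effect sizes. It therefore includes the base csmGmm. It also covers noncentral chi-square statistics.

Assumption (A2) holds with $b=1$ for independent sets. More generally, it holds for independent linkage disequilibrium blocks of size at most $b$. Our procedures use $b$ but not the classes.

For $s\le J$, let $\mathcal M(s)$ be the class of models that satisfy (A1), (A2) and $\sum_j\Pr(H_j\ne0)\le s$.

### 2.2 Counting True Discoveries

A uniform component of a non-null density cannot be distinguished from a null (Genovese and Wasserman 2004), so a convention is needed. Following Storey (2002), we attribute to the null the average height of each density above $1/2$,
$$\bar g_{jk}=n^{-1}\sum_{x>n}g_{jk}(x).$$
On $\Omega=[n]^K$, define
$$f(x)=\sum_j\Pr(X_j=x),\qquad f_1(x)=\sum_jE\prod_{k=1}^K\{g_{jk}(x_k)-\bar g_{jk}\},\qquad f_0=f-f_1.$$
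The lfdr is $f_0/f$. For a function $h$ and a region $S\subset\Omega$, write $h(S)=\sum_{x\in S}h(x)$. The expected numbers of discoveries, true discoveries and false discoveries credited to $S$ are
$$R(S)=f(S),\qquad T(S)=f_1(S),\qquad V(S)=f_0(S).$$

**Definition.** A region $S$ is *congruous* if $x\in S$ and $y\le x$ coordinatewise imply $y\in S$. A region $S\subset\Omega$ is an *lfdr region* if $\{f_1>wf_0\}\subset S\subset\{f_1\ge wf_0\}$ for some $w\in[0,J]$.

The bound on $w$ excludes only lfdr cutoffs below $1/(J+1)$. The next result compares $T$ with the actual expected count
$$T^\circ(S)=\sum_j\Pr\{H_j=(1,\dots,1),\,X_j\in S\}.$$

**Proposition 1.** *Under (A1), $0\le T(S)\le T^\circ(S)$ for all $S\subset\Omega$. Suppose also that $n\bar g_{jk}\le\gamma\le1/2$ for all $k$ whenever $H_j=(1,\dots,1)$. Then every congruous $S\subset[2n]^K$ satisfies*
$$T(S\cap\Omega)\ge(1-2\gamma)^KT^\circ(S).$$
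*If $\gamma=0$, then $T(S\cap\Omega)=T^\circ(S)$ for every $S$.*

The case $\gamma=0$ is the zero assumption of Efron (2008). For two-sided z-tests with non-null means of magnitude at least 4, one can take $\gamma=0.0005$. Our error guarantees need no condition on $\gamma$, and all of our lower bounds use models with $\gamma=0$.

### 2.3 Minimax Accuracy

Let TP and FP be the actual numbers of true and false discoveries made by a procedure. Call the procedure *valid* on $\mathcal M(s)$ if every model in the class satisfies
$$E(\mathrm{FP})\le qE(\mathrm{TP}+\mathrm{FP})+1. \tag{1}$$
This holds if the marginal FDR is at most $q$. It also holds if the false discovery proportion (FDP) exceeds $q$ with probability at most $1/J$.

We do not define validity by the FDR alone, because that would allow a procedure to reject everything with probability $q$. See Nie and Wu (2023) for the difference between the two criteria. Our procedures satisfy both (1) and FDR control.

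**Definition.** The *minimax accuracy* $\varepsilon^*_{\rm con}(r,s)$ is the infimum of the $\varepsilon>0$ for which some valid procedure satisfies
$$E(\mathrm{TP})\ge T(S)-\varepsilon R(S) \tag{2}$$
for every model in $\mathcal M(s)$ and every congruous $S\subset\Omega$ with $R(S)\ge r$ and $V(S)\le(q-\varepsilon)R(S)$. Define $\varepsilon^*_{\rm lfdr}(r,s)$ in the same way using lfdr regions.

The competing region may depend on the true model. The procedure may be randomized, may know $r$ and $s$, and need not be congruous.

## 3 Minimax Rates

In this section, $C$ depends only on $K$, and $c>0$ depends only on $K$ and $q$.

### 3.1 Congruous Regions

Let
$$\rho_{\rm con}(r)=(b/r)^{K/(3K-2)}.$$

**Theorem 1.** *(a) There is a procedure that depends only on $(J,K,m,b,q)$, always reports a congruous region, and has the following properties under (A1) and (A2). Its FDR is at most $q$. With probability at least $1-1/J$, its FDP is at most $q$ and*
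$$\mathrm{TP}\ge T(S)-\varepsilon_SR(S)\quad\text{whenever}\quad V(S)\le(q-\varepsilon_S)R(S). \tag{3}$$
*This holds simultaneously for all congruous $S\subset\Omega$ with $R(S)>0$, where $\varepsilon_S=m^C\rho_{\rm con}(R(S))$.*

*(b) If $b$ divides $J$ and $b/c\le r\le cs$, then*
$$c\,\rho_{\rm con}(r)\le\varepsilon^*_{\rm con}(r,s)\le2m^C\rho_{\rm con}(r).$$
*The lower bound holds even if the competing regions must also be lfdr regions.*

Up to powers of $m$, accuracy $\varepsilon$ therefore takes $b\,\varepsilon^{-(3-2/K)}$ discoveries. For mediation, where $K=2$, the rate is parametric although the model is not.

Proposition 1 converts (3) into a comparison with actual counts. For a congruous region in the full grid $[2n]^K$, statement (3) holds with its actual expected numbers of true and false discoveries if $\varepsilon_S$ is replaced by $2\varepsilon_S+2K\gamma$. Indeed, passing to $S\cap\Omega$ loses at most a fraction $2K\gamma$ of the true discoveries, and it retains at least half of all discoveries.

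### 3.2 The Unrestricted lfdr Oracle

Let
$$\rho_{\rm lfdr}(r,s)=(b/r)^{1/3}(s/r)^{(K-2)/(3K-3)}.$$

**Theorem 2.** *(a) There is a procedure that depends only on $(J,K,m,b,q)$ and has the following properties for every $s$ and every model in $\mathcal M(s)$. Its FDR is at most $q$. With probability at least $1-1/J$, its FDP is at most $q$ and (3) holds for all lfdr regions $S$ with $R(S)>0$, where $\varepsilon_S=m^C\rho_{\rm lfdr}(R(S),s)$.*

*(b) If $b$ divides $J$ and $b/c\le r\le cs$, then*
$$c\min\{1,\rho_{\rm lfdr}(r,s)\}\le\varepsilon^*_{\rm lfdr}(r,s)\le2m^C\rho_{\rm lfdr}(r,s).$$

This procedure may report incongruous results, as the oracle itself may. For $K=2$, the change of benchmark lowers the exponent from $1/2$ to $1/3$. For $K\ge3$, the rate also deteriorates with the total number of associated features, including those that the oracle does not reject.

### 3.3 Three or More Traits

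The rate in Theorem 2 equals one at
$$r_*=b^{(K-1)/(2K-3)}s^{(K-2)/(2K-3)}.$$
Far below this point, almost all of the oracle's power can be out of reach.

**Theorem 3.** *Suppose $K\ge3$, $b$ divides $J$, and $b/c\le r\le cs$. For every procedure valid on $\mathcal M(s)$, there are a model in $\mathcal M(s)$ and an lfdr region $S$ such that $T(S)\ge r$, $V(S)\le qR(S)/2$, and*
$$E(\mathrm{TP})\le c^{-1}\left\{1+T(S)\,(r/r_*)^{(2K-3)/(K-1)}\right\}.$$

If $r/r_*$ exceeds a large enough power of $m$, Theorem 2 attains a fraction $1-o(1)$ of the true discoveries of every such region. If $r/b\to\infty$ and $r/r_*\to0$, the worst-case fraction tends to zero. In the latter range, Theorem 1 still matches every congruous region once $r/b$ exceeds a power of $m$.

**Table 1.** Rates for independent sets, omitting powers of $m$.

| $K$ | Congruous oracle | lfdr oracle | $r_*$ |
|---|---|---|---|
| 2 | $r^{-1/2}$ | $r^{-1/3}$ | $1$ |
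| 3 | $r^{-3/7}$ | $\min\{1,s^{1/6}r^{-1/2}\}$ | $s^{1/3}$ |
| 4 | $r^{-2/5}$ | $\min\{1,s^{2/9}r^{-5/9}\}$ | $s^{2/5}$ |

## 4 Empirical Bayes Analysis

### 4.1 Estimation

For $S\subset\Omega$, let $\hat R(S)=\#\{j:X_j\in S\}$. Let $\mathrm{TP}(S)$ be the unobserved number of these sets whose composite null is false. We estimate $T(S)$ by
$$\hat T(S)=\sum_{j=1}^J\sum_{x\in S}\prod_{k=1}^K\left[1\{X_{jk}=x_k\}-n^{-1}1\{X_{jk}>n\}\right].$$
By (A1), $E\hat T(S)=T(S)$. This is a coordinatewise product of Storey's correction. For cubes, the estimator of Liu and Lin (2026) has the same inclusion–exclusion form. The difficulty here is that the shape of the region must be chosen from the same data.

### 4.2 Selection and Inference

A *library* is a family $\mathcal L$ of regions together with a size $t$ and an accuracy $\eta\in[1/J,1/2]$. It is fixed before the data are seen. Given finitely many libraries, compute for each region in each library
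$$\mathrm{LB}(S)=\hat T(S)-4\eta\{\hat R(S)+t\}.$$
Call $S$ *eligible* if $\mathrm{LB}(S)\ge(1-q+1/J)\hat R(S)$. The procedure rejects the sets that lie in an eligible region with the largest LB. It rejects nothing if no region is eligible.

Let $\mathcal E$ be the event that, for every library and every $S\in\mathcal L$, each of $\hat R(S)$, $\hat T(S)$ and $\mathrm{TP}(S)$ is within $\eta\{R(S)+t\}$ of its mean.

**Proposition 2.** *On $\mathcal E$, the FDP is at most $q-1/J$. Further, suppose that a region $S$ and a member $S'$ of some library satisfy*
$$t/2<R(S)\le t,\qquad T(S')\ge T(S)-\eta t,\qquad V(S')\le V(S)+\eta t. \tag{4}$$
*If $V(S)\le(q-27\eta)R(S)$, then on $\mathcal E$ the procedure has $\mathrm{TP}\ge T(S)-27\eta R(S)$.*

It remains to find libraries that are large enough for (4) and small enough for $\mathcal E$ to be likely. The region $S'$ only has to perform as well as $S$. It need not be close to $S$ as a set, and this permits much smaller libraries.

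We outline the constructions, omitting powers of $m$ and taking $b=1$. On a grid with $L$ divisions per coordinate, a congruous region takes $L^{K-1}$ bits to describe. Its boundary cells carry a fraction $1/L$ of its mass. Another $L^{K-1}$ bits describe $f_0$ and $f_1$ to uniform accuracy $L^{-(K-1)}$. The two errors multiply, giving accuracy $L^{-K}$. Balancing this against the sampling error $(L^{K-2}/r)^{1/2}$ gives Theorem 1.

For lfdr regions, we use the fact that each component of the composite null is constant in one coordinate. Outside a boundary layer, the sets on which $f_0$ is small then split into only $L^{K-2}$ boxes. This produces the exponent $K-2$ in Theorem 2.

## 5 Discussion

For conditionally independent statistics, shape constraints can replace the normality assumption of the csmGmm. Congruous results and finite-sample FDR control are both available, and Theorems 1 and 2 give the cost in power. Theorem 3 adds a statistical reason to aim for the best congruous region when $K\ge3$, since the unrestricted oracle may be unattainable.

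The results have several limitations. The procedures search very large libraries, and we have not optimized the powers of $m$. They establish what is achievable but are not ready for data analysis, and we report no simulations. The lower bounds are worst-case statements over the shape-constrained class, so smoother submodels may allow faster rates. Finally, (A1) excludes correlation within a set, and we do not treat the replication null that also constrains effect signs. It would be of interest to attain the same rates in polynomial time and to cover these two settings.

## SUPPLEMENTARY MATERIAL

In Sections A–D, $x\lesssim y$ means $x\le m^Cy$ for a constant $C$ depending only on $K$. The symbol $\asymp$ hides only constant factors. These depend on $K$ in Sections A–D, and on $K$ and $q$ in Sections E–F.

### A. Proofs of the Propositions

**Proof of Proposition 1.** On $[n]$ we have $0\le g_{jk}-\bar g_{jk}\le g_{jk}$, and the difference vanishes for a null coordinate. This proves the first claim and the claim for $\gamma=0$.

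For the remaining claim, condition on $(H_j,g_j)$ with $H_j=(1,\dots,1)$. Put $\chi_k(x)=1-\bar g_{jk}/g_{jk}(x)$ if $x\le n$ and $g_{jk}(x)>0$, and put $\chi_k(x)=0$ otherwise. This function is nonnegative and non-increasing, and $E\chi_k(X_{jk})=1-2n\bar g_{jk}$.

Two non-increasing functions of independent variables are nonnegatively correlated (Harris 1960). Hence
$$E\Big[1_S(X_j)\prod_k\chi_k(X_{jk})\Big]\ge(1-2\gamma)^K\Pr(X_j\in S).$$
The left side is the conditional contribution of set $j$ to $T(S\cap\Omega)$. Taking expectations and summing over $j$ finishes the proof. ∎

**Proof of Proposition 2.** On $\mathcal E$, every library region has $(R+t)/2\le\hat R+t\le3(R+t)/2$. Since $T\le T^\circ$, it follows that
$$T-7\eta(R+t)\le\mathrm{LB}\le T-\eta(R+t)\le\mathrm{TP}.$$
So an eligible region has FDP at most $q-1/J$.

Now write $R,T,V$ for the values at $S$, and use primes for the values at $S'$. The hypothesis forces $q\ge27\eta$. Using $\eta\ge1/J$ and (4),
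$$\begin{aligned}
\mathrm{LB}(S')-(1-q+1/J)\hat R(S')&\ge(q-9\eta)T'-(1-q+9\eta)V'-8\eta t\\
&\ge(q-9\eta)R-V-9\eta t\\
&\ge(q-27\eta)R-V\ \ge\ 0.
\end{aligned}$$
Thus $S'$ is eligible. The selected region therefore has
$$\mathrm{TP}\ge\mathrm{LB}(S')\ge(1-7\eta)T'-7\eta V'-7\eta t\ge T-23\eta R.\qquad∎$$

### B. Concentration and Approximation

**Lemma 1.** *Let $\mathcal A$ be a fixed family of regions with $\log|\mathcal A|\lesssim D$, where $D\ge1$. Outside an event of probability at most $J^{-1}(m+3)^{-2}$, for every $A\in\mathcal A$ the deviations of $\hat R(A)$, $\hat T(A)$ and $\mathrm{TP}(A)$ from their means are*
$$\lesssim\sqrt{bR(A)D}+bD.$$

*Proof.* Each count has the form $\sum_jY_j$ with $|Y_j|\le1$ and $\sum_jEY_j^2\le v:=2^KR(A)$. For $\hat T$, this holds because the absolute values of each factor sum to one over $x_k\in[n]$ and have conditional mean $g_{jk}(x_k)+\bar g_{jk}\le2g_{jk}(x_k)$.

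Apply Hölder's inequality across the $b$ classes, as in Janson (2004), and use $e^y\le1+y+y^2$ for $|y|\le1$. This gives
$$\log E\exp\Big\{\theta\sum_j(Y_j-EY_j)\Big\}\le b\theta^2v\qquad(|\theta|\le1/b).$$
Hence the absolute deviation exceeds $2\sqrt{bvu}+2bu$ with probability at most $2e^{-u}$. Take $u=\log\{6J(m+3)^2|\mathcal A|\}\lesssim D$ and apply a union bound. ∎

A *box* is a product of integer intervals. Call $h$ *entirely monotone* if $h(x)=\mu\{y\in\Omega:y\ge x\}$ for a nonnegative measure $\mu$. Products of nonnegative non-increasing functions of the separate coordinates have this form, and so do their mixtures. In particular, $f$ and $f_1$ are entirely monotone.

Apply the identity
$$\prod_kg_k-\prod_k(g_k-\bar g_k)=\sum_k\bar g_k\prod_{i<k}(g_i-\bar g_i)\prod_{i>k}g_i$$
to the sets with $H_j\ne0$. It gives
$$f_0=a_0+a_1+\dots+a_K,\qquad(f-a_0)(\Omega)\le s. \tag{5}$$
Here $a_0$ is the constant contributed by the sets with $H_j=0$. For $k\ge1$, the function $a_k$ is entirely monotone and does not depend on $x_k$. All of these functions are at most $J$.

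Put $\zeta=J^{-1}n^{-K}$. The *levels* are the numbers $2^i\zeta$ with $0\le i\le(K+2)m$. The largest level exceeds $J$.

The next lemma is an elementary version of known approximation bounds for multivariate distribution functions (Gao 2013; Aistleitner et al. 2017).

**Lemma 2.** *For each integer $N\ge1$ there is a family $\mathcal N(N)$ of pairs of nonnegative functions, with $\log|\mathcal N(N)|\lesssim N$, that has the following property. For every box $Q$ and every entirely monotone $h\le J$, some pair $(h^-,h^+)$ in the family satisfies, on $Q$,*
$$h^-\le h\le h^+,\qquad h^+-h^-\lesssim N^{-1}\max_Qh+\zeta.$$

*Proof.* Restrict $\mu$ to the points that are at least the smallest corner of $Q$. This leaves $h$ unchanged on $Q$ and makes the total mass $B=\max_Qh$. Let $u$ be the smallest level with $u\ge B/N$.

For each $x$, fix a partition of $\{y\ge x\}$ into at most $m^K$ products $I$ of dyadic intervals. Let $h^-(x)$ be the sum of $u\lfloor\mu(I)/u\rfloor$ over this partition, and let $h^+=h^-+m^Ku$. The inequalities follow.

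There are $m^K$ shapes of dyadic products, and products of the same shape are disjoint. So the integers $\lfloor\mu(I)/u\rfloor$ sum to at most $Nm^K$ over all dyadic products, of which there are fewer than $2^{mK}$. The pair is determined by $u$ and these integers, which proves the size bound. ∎

Given a box $Q$, cut each side after its first $1,2,4,\dots$ points. This divides $Q$ into at most $m^K$ *blocks*. For a block $Q'$, let $Q'_-$ be the set of points of $Q$ that are at most the smallest corner of $Q'$. Then $|Q'_-|\ge|Q'|$, so every non-increasing $h\ge0$ satisfies
$$|Q'|\max_{Q'}h\le h(Q'_-). \tag{6}$$

Let $L$ be a power of two. Divide each side of each block of $\Omega$ into $L$ equal intervals, or into single points if the side is shorter than $L$. The resulting *$L$-grid* has at most $mL$ intervals per coordinate, and these grids are nested.

For congruous $S$, let $S_L$ be the union of the cells contained in $S$. Let $\partial_LS$ be the union of the cells that meet both $S$ and its complement.

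**Lemma 3.** *Let $S$ be congruous, and let $Q'$ range over the blocks of $\Omega$.*

1. *For every block, $|\partial_LS\cap Q'|\le K|Q'|/L$.*
2. *For every non-increasing $h\ge0$, $\ \sum_{Q'}|\partial_LS\cap Q'|\max_{Q'}h\lesssim h(S)/L$.*
3. *The logarithm of the number of possible pairs $(S_L,\partial_LS)$ is $\lesssim L^{K-1}$.*

*Proof.* Within a block, fix the coordinates that were divided into single points. The remaining $e$ coordinates form a grid $[L]^e$ of equal cells. If $e=0$, there are no boundary cells. Otherwise the grid is covered by at most $eL^{e-1}$ diagonals in direction $(1,\dots,1)$. If a cell meets $S$, then all earlier cells on its diagonal lie in $S$. So each diagonal contains at most one boundary cell, which proves (1).

If $Q'$ meets $S$, then $Q'_-\subset S$. Thus (2) follows from (1) and (6).

Both $S_L$ and $S_L\cup\partial_LS$ are congruous unions of cells. Such a union is determined by its heights in at most $(mL)^{K-1}$ columns, and each height has at most $n+1$ values. This proves (3). ∎

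**Lemma 4.** *Let $U_1,\dots,U_K\subset[p]^K$ be closed under increasing coordinates. Suppose membership in $U_k$ does not depend on $x_k$. Then $\bigcap_kU_k$ can be partitioned into at most $(K-1)p^{K-2}$ boxes.*

*Proof.* For $k<K$, write $U_k=\{x_K\ge\phi_k(x_1,\dots,x_{K-1})\}$, allowing $\phi_k=\infty$. The function $\phi_k$ is non-increasing and does not depend on $x_k$.

Classify each point of the intersection by the smallest $k<K$ that maximizes $\phi_k$, and by its coordinates other than $x_k$ and $x_K$. There are at most $(K-1)p^{K-2}$ classes.

Within a class, $\phi_k$ equals a constant $y$, and the only condition on $x_K$ is $x_K\ge y$. The other conditions are $\phi_i<y$ for $i<k$, $\phi_i\le y$ for $k<i<K$, and $x\in U_K$. These involve only $x_k$ and are preserved when $x_k$ increases. Each class is therefore a box. ∎

### C. Proof of Theorem 1(a)

We build one library for each $t\in\{b,2b,4b,\dots\}$ with $t\le2J$. Put $\rho=\rho_{\rm con}(t)$. Let $L$ be the largest power of two with $L^{3K-2}\le t/b$, so that $\rho\asymp L^{-K}$.

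*Construction.* Take any model and any congruous $S$. Apply Lemma 2 with $N=L^{K-1}$ on each block of $\Omega$ to obtain lower approximations $h_0\le f_0$ and $h_1\le f_1$. Define the *signature*
$$\big(S_L,\ \partial_LS,\ h_0,\ h_1,\ \lfloor h_0(S\setminus S_L)\rfloor,\ \lfloor h_1(S\setminus S_L)\rfloor\big).$$
For each signature that occurs for some model and some congruous region, put one such region in $\mathcal L$. The library depends on neither the data nor the true model. The last two entries lie in $\{0,\dots,J\}$, so Lemmas 2 and 3 give $\log|\mathcal L|\lesssim L^{K-1}$.

*Approximation.* Let $S'\in\mathcal L$ represent the signature of $S$ under the true model. The two regions agree outside $\partial_LS$, and their $h_i$-masses differ by at most one. For $i=0,1$ and $R(S)\le t$, Lemmas 2 and 3 give
$$|f_i(S')-f_i(S)|\le1+(f_i-h_i)(\partial_LS)\lesssim1+\frac{R(S)}{NL}\lesssim\rho t.$$

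*Concentration.* Decompose any $S\in\mathcal L$ into the disjoint pieces
$$S_1,\quad S_2\setminus S_1,\quad\dots,\quad S_L\setminus S_{L/2},\quad S\setminus S_L.$$
The first piece has $f$-mass at most $R(S)$ and belongs to a fixed family of log-size $\lesssim1$. The piece added to $S_\ell$ lies in $\partial_\ell S$, so its mass is $\lesssim R(S)/\ell$. It belongs to a fixed family of log-size $\lesssim\ell^{K-1}$. For $\ell<L$ this follows from Lemma 3, and for $\ell=L$ it follows from the size of $\mathcal L$.

Apply Lemma 1 to each family and sum over the pieces. Each of the three deviations is
$$\lesssim\sqrt{bR(S)L^{K-2}}+bL^{K-1}\lesssim\rho\{R(S)+t\}.$$
The last step uses $bL^{K-2}\asymp t\rho^2$ and $bL^{K-1}\le bL^{2K-2}\asymp t\rho$.

*Conclusion.* Set $\eta=m^{C'}\rho$ with $C'$ large, and discard the libraries with $\eta>1/2$. At most $(m+3)^2$ families were used, so $\Pr(\mathcal E)\ge1-1/J$. Proposition 2 gives the FDP bound. It also gives $\mathrm{FDR}\le(q-1/J)+1/J$.

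If $R(S)\le b$, then $\varepsilon_S>q$ and (3) is vacuous. Otherwise choose $t$ with $t/2<R(S)\le t$. For $C$ large we have $\varepsilon_S\ge27\eta$. If the condition in (3) holds, then $\eta\le q/27$, so this library was retained and Proposition 2 applies. ∎

### D. Proof of Theorem 2(a)

We use one library for each $t$ as above and each power of two $L\le2J$ such that
$$\rho:=(bM/t)^{1/3}\le1,\qquad M:=L^{K-2}.$$
Put $N=\lceil1/\rho\rceil$.

*Construction.* Take any model, and let $a=\max_{0\le k\le K}a_k$ with the $a_k$ from (5). Then $a\le f_0\le(K+1)a$.

For each level $\tau$, let $U_\tau$ be the union of the cells of the $L$-grid on which $a\le\tau$ throughout. Lemma 4, applied to the cell indices, partitions $U_\tau$ into $\lesssim M$ boxes. Use Lemma 2 in two ways:

- On every block of each of these boxes, approximate $f_0$ and $f_1$ with parameter $N$.
- On every block of $\Omega$, approximate $f_0-a_0$ and $f_1$ with parameter $NM$. Add $a_0$, rounded up to a multiple of $\zeta$, to the upper approximation of $f_0-a_0$.

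At each point, let $h_1$ be the largest available lower approximation of $f_1$. Let $h_0$ be the smallest available upper approximation of $f_0$, truncated at $J$. Then $h_1\le f_1$ and $h_0\ge f_0$ on all of $\Omega$.

The signature of a region $S$ is $(h_0,h_1,\lfloor h_0(S)\rfloor,\lfloor h_1(S)\rfloor)$. Put one region for each possible signature in $\mathcal L$. There are at most $n^{2K}$ boxes in $\Omega$, and $\lesssim M$ of them are used, so $\log|\mathcal L|\lesssim NM$.

*Concentration.* We have $bNM\asymp t\rho^2$. Lemma 1 therefore bounds the three deviations by $\lesssim\rho\{R(S)+t\}$ for all $S\in\mathcal L$.

*Approximation.* Let $S$ be an lfdr region with cutoff $w$. Suppose that $R(S)\le t$ and $L^{K-1}\ge s/t$. We claim that
$$(h_0-f_0)(S)+(f_1-h_1)(S)\lesssim t/N+1\lesssim\rho t. \tag{7}$$

Each set $\{a>\tau\}$ is congruous. Let $W=\bigcup_\tau\partial_L\{a>\tau\}$. By Lemma 3, $W$ occupies a fraction $\lesssim1/L$ of each block of $\Omega$. By (5), (6) and the approximations on these blocks, the total error on $W$ is
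$$\lesssim\frac{s}{LNM}+1\le\frac tN+1.$$

Now let $x\in S\setminus W$, and let $\tau$ be the smallest level with $\tau\ge a(x)$. Then $x\in U_\tau$ and $\tau\le2f_0(x)+\zeta$. Let $Q$ be the box of $U_\tau$ that contains $x$, and let $Q'$ be the block of $Q$ that contains $x$. Since $f_0\le(K+1)\tau$ on $Q$,
$$h_0(x)-f_0(x)\lesssim f_0(x)/N+\zeta.$$
These errors sum to $\lesssim t/N+1$.

For $f_1$, put $B=\max_{Q'}f_1$, so that $f_1(x)-h_1(x)\lesssim B/N+\zeta$. There are two cases.

- Suppose $B\le(K+1)w\tau$. Since $wf_0(x)\le f_1(x)$ and $w\le J$, we have $B\le(K+1)\{2f_1(x)+J\zeta\}$. The errors at such points sum to $\lesssim T(S)/N+1$.
- Suppose $B>(K+1)w\tau$. Then $f_1\ge B>wf_0$ on $Q'_-$, so $Q'_-\subset S\cap Q$. By (6), $|Q'|B\le f_1(S\cap Q)$. Sum over the at most $m^K$ blocks of $Q$, then over the disjoint boxes of $U_\tau$, and then over the levels. The errors at such points again sum to $\lesssim T(S)/N+1$.

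This proves (7). The representative $S'$ of the signature of $S$ satisfies
$$T(S')\ge h_1(S')\ge h_1(S)-1,\qquad V(S')\le h_0(S')\le h_0(S)+1.$$
Together with (7), this gives the last two inequalities in (4) with $\eta=m^{C'}\rho$.

*Conclusion.* Discard the libraries with $\eta>1/2$. Error control follows as in Section C.

If $S$ satisfies the condition in (3), then $R(S)\le2T(S)\le2s$. Because $\varepsilon_S\le q$, we also have $R(S)>b$. Choose $t$ with $t/2<R(S)\le t$, and choose the smallest $L$ with $L^{K-1}\ge s/t$. Since $s/t\ge1/4$, we have $L^{K-1}\asymp s/t$ and hence $\rho\asymp\rho_{\rm lfdr}(R(S),s)$. For $C$ large, $27\eta\le\varepsilon_S\le q$. This library was therefore retained, and Proposition 2 applies. ∎

Both procedures satisfy (1), because $\mathrm{FP}\le J$ outside $\mathcal E$. Taking expectations in (3) loses at most one discovery. In the range of part (b), both rates are at least $1/r$. This proves the upper bounds in Theorems 1(b) and 2(b).

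### E. Lower Bounds in Theorems 1 and 2

We give the arguments for $b=1$. For general $b$, use them with $(J,r,s)$ replaced by $(J/b,r/b,s/b)$, and repeat every set $b$ times. Averaging a procedure's decisions over the copies gives a randomized procedure for the smaller problem, with all expected counts divided by $b$.

We work on the p-value scale $(0,1]^K$, with functions that are constant on cells of side $2^{-m}$. Write $(0,y]=\prod_k(0,y_k]$. We use two kinds of boxes.

- An *alternative box* has all $y_k\le1/2$. Its uniform distribution satisfies (A1) with $H=(1,\dots,1)$ and $\gamma=0$.
- A *null box* has $y_K=1$ and all other $y_k\le1/2$. Its uniform distribution satisfies (A1) with $H=(1,\dots,1,0)$.

The sets will be independent draws from a mixture of these distributions and the global null. Let $\varphi_0$ and $\varphi_1$ be $J$ times the null and alternative parts of the mixture density.

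Given a procedure, let $\psi(x)$ be the probability that set $j$ is rejected when its observation is replaced by $x$, averaged over $j$. Then
$$E(\mathrm{TP}-\mathrm{FP})=\int\psi\,(\varphi_1-\varphi_0). \tag{8}$$
Between two models, $\psi(x)$ changes by at most the total variation distance between the laws of the other $J-1$ observations. Also, with $\kappa=q/(1-q)<1$, validity implies
$$(1-\kappa)E(\mathrm{TP})\le E(\mathrm{TP}-\mathrm{FP})+2. \tag{9}$$

The next lemma adapts Assouad's method (see Tsybakov 2009). It adds mass on a thin tube in order to set the oracle's error level exactly. Let $\Gamma=(0,2^{-m}]^{K-1}\times(0,1]$ and $\Gamma'=\Gamma\cap\{p_K\le1/2\}$.

**Lemma 5.** *Let $r\le s/8$ and $\delta>0$. Let $h_0$ be a nonnegative combination of indicators of null boxes. For each $\omega\in\{\pm1\}^M$, suppose that*
$$h_1^\omega=h_1+\delta\sum_{i=1}^M\omega_i(1_{A_i}-1_{B_i})$$
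*is a nonnegative combination of indicators of alternative boxes. Put $S^\omega=\{h_1^\omega>1+h_0\}\cup\Gamma'$. Assume the following.*

1. *The sets $A_i$ and $B_i$ have volume $v$ and are disjoint from each other and from $\Gamma$. On these sets $h_1=1+h_0$, and $\int_{A_i}h_0=\int_{B_i}h_0$.*
2. *$J\delta^2v\le1/16$.*
3. *$J\int(h_0+h_1)\le s/4$.*
4. *$J\int_{S^\omega}(1+h_0+h_1^\omega)\le q(1-2q)r/2$.*

*Suppose $0<\varepsilon\le q/2$ and $\Delta:=MJ\delta v/4>2+3\varepsilon r$. Then every valid procedure violates (2) for some $S^\omega$, in a model in $\mathcal M(s)$ where $S^\omega$ is an lfdr region with $R(S^\omega)=r$ and $V(S^\omega)=(q-\varepsilon)r$.*

*Proof.* For $z\in[0,J]$, set
$$\varphi_0=z(1+h_0)+\beta_0\frac{1_\Gamma}{|\Gamma'|},\qquad\varphi_1=zh_1^\omega+\beta_1\frac{1_{\Gamma'}}{|\Gamma'|},$$
where $|\Gamma'|$ is the volume of $\Gamma'$ and
$$\beta_0=(q-\varepsilon)r-z\int_{S^\omega}(1+h_0),\qquad\beta_1=(1-q+\varepsilon)r-z\int_{S^\omega}h_1^\omega.$$
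By condition 1, these coefficients do not depend on $\omega$. By condition 4, $\beta_0\ge0$ and $\beta_1-\beta_0>z\int_{\Gamma'}(1+h_0)$. Since $h_0$ is constant on $\Gamma'$, it follows that $S^\omega=\{\varphi_1>\varphi_0\}$. Its expected counts are as stated.

The total mass is continuous in $z$. It is at most $2r$ at $z=0$ and at least $J$ at $z=J$. Choose $z$ to make it equal to $J$. Condition 3 gives $J-z\le s/4+2r\le s/2$. So the model lies in $\mathcal M(s)$, and $z\ge J/2$.

Flipping one $\omega_i$ changes the density of an observation by $2z\delta/J$ on a set of volume $2v$, where the density is at least $z/J$. The chi-square divergence is thus at most $8z\delta^2v/J$. For $J-1$ observations, the Kullback–Leibler divergence is at most $1/2$ by condition 2. Pinsker's inequality then bounds the total variation distance by $1/2$.

By (8),
$$T(S^\omega)-V(S^\omega)-E_\omega(\mathrm{TP}-\mathrm{FP})=\int|\varphi_1-\varphi_0|\,|1_{S^\omega}-\psi^\omega|.$$
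On $A_i\cup B_i$, flipping $\omega_i$ reverses $1_{S^\omega}$ and changes $\psi^\omega$ by at most $1/2$. Averaged over $\omega$, this set therefore contributes at least $z\delta\cdot2v/4\ge J\delta v/4$. Hence the displayed quantity is at least $\Delta$ for some $\omega$.

For that $\omega$, we have $\kappa T-V=\varepsilon r/(1-q)\le2\varepsilon r$. Inequality (9) now gives
$$(1-\kappa)\{E(\mathrm{TP})-T(S^\omega)\}\le2+2\varepsilon r-\Delta<-\varepsilon r.$$
This contradicts (2). ∎

*Incomparable cubes.* Like lower bounds for isotonic regression (Han et al. 2019), our constructions use an antichain. Fix a dimension $e$ and powers of two $L\ge1$ and $\alpha\le1/2$. For $u\in[L]^e$, let
$$I_u=\prod_{k=1}^e\Big(\frac{\alpha(2u_k-1)}{2L},\frac{\alpha u_k}{L}\Big].$$
Keep the cubes for which $\sum_ku_k$ takes its most frequent value. Their number $M_0$ lies between $L^{e-1}/e$ and $L^{e-1}$. No point of one retained cube lies below a point of another.

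For a half-open box $I$, let $E_I=\sum_y1_{(0,y]}$, where $y$ ranges over the corners of $I$. By inclusion–exclusion, $1_I$ is the same sum with signs, and the top corner has sign $+$. Hence $E_I+1_I$ and $E_I-1_I$ are nonnegative combinations of the functions $1_{(0,y]}$.

Below, we first choose $c_1$ small. We then choose the constant $c$ of the theorems small, so that $r$ and $s/r$ are large.

**Proof of the lower bound in Theorem 1(b).** Take $e=K$. Let $\alpha$ be the largest power of two with $J\alpha^K\le c_1r$. Let $L$ be the smallest power of two with $L^{3K-2}\ge r$. The side $\alpha/(2L)$ is at least a constant times $J^{-1/K}$, so it is a multiple of $2^{-m}$ and the cubes avoid $\Gamma$.

Arrange the cubes in $M\asymp L^{K-1}$ pairs $(A_i,B_i)$, discarding one cube if necessary. Put
$$\delta=L^{-(K-1)},\qquad h_0=0,\qquad h_1=(1-\delta)1_{(0,\alpha]^K}+\delta\sum_uE_{I_u}.$$
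Each $h_1^\omega$ is a nonnegative combination of indicators of alternative boxes. On a cube, the only nonzero term of $\sum_uE_{I_u}$ is the one for its own top corner. So $h_1=1$ there, and condition 1 holds.

Condition 2 holds because $J\delta^2v\le c_1rL^{-(3K-2)}\le c_1$. The function $h_1^\omega$ is bounded by a constant and supported on $(0,\alpha]^K$, and $J|\Gamma'|\le1$. Conditions 3 and 4 follow.

Each $h_1^\omega$ is non-increasing, so $S^\omega$ is congruous. Finally,
$$\Delta\asymp rL^{-K}\asymp r\rho_{\rm con}(r)\ge\sqrt r.$$
Lemma 5 applies with $\varepsilon$ a small multiple of $\rho_{\rm con}(r)$. ∎

**Proof of the lower bound in Theorem 2(b).** Take $e=d:=K-1$, using the first $d$ coordinates. Let $L$ be the smallest power of two with $L^d\ge s/r$. Let $\alpha$ be the largest power of two with $JL^{d-1}\alpha^d\le c_1s$. Writing $\sigma=\alpha/(2L)$ for the side of a cube, we have
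$$JM_0\sigma^d\le c_1r,\qquad JM_0\sigma^d\asymp r. \tag{10}$$

Let $\delta$ be the largest power of two that is at most $\min\{1/4,(M_0/r)^{1/3}\}$. Then $\delta\asymp\min\{1,\rho_{\rm lfdr}(r,s)\}$. Cut each cube along its first coordinate into $1/\delta$ equal slabs.

Since $M_0=O\{(J/r)^{d-1}\}$, (10) shows that $\sigma$ is at least a constant times $r/J$. The slab width $\delta\sigma$ is thus at least a constant times $r^{2/3}/J$. So it is a multiple of $2^{-m}$, and the slabs avoid $\Gamma$. Put
$$h_0=\delta\sum_{\text{slabs }I}E_I,\qquad h_1=(1_{(0,\alpha]^d}+h_0)\,1\{p_K\le1/2\}.$$
On the $l$th slab from the top of a cube, $h_0=(2l-1)\delta\le2$.

Group the slabs of each cube into consecutive fours. Let $A_i$ consist of the first and fourth slabs of a group, and let $B_i$ consist of the second and third, each multiplied by $(0,1/2]$. Each $h_1^\omega$ is then a nonnegative combination of indicators of alternative boxes. Condition 1 holds because $h_0$ is linear in $l$. Here $v=\delta\sigma^d$ and $M=M_0/(4\delta)$.

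Condition 2 follows from $J\delta^3\sigma^d\le c_1$. Condition 3 holds because $h_0\le2^dM_0$ and $h_0$ vanishes unless the first $d$ coordinates lie in $(0,\alpha]$. For condition 4, the slabs contribute at most $7c_1r$ by (10). The tube contributes $O(JM_02^{-md})=O(1)$.

Finally, $\Delta\asymp\delta r$, which is at least a constant times $r^{2/3}$. Lemma 5 applies with $\varepsilon$ a small multiple of $\delta$. ∎

### F. Proof of Theorem 3

Again take $b=1$ and $e=d=K-1\ge2$. Put $\lambda=\lceil2/q\rceil$. Let $L$ be the largest power of two with $L^d\le c_2s/r$. Let $\alpha$ be the largest power of two with $JL^{d-1}\alpha^d\le c_1s$. We choose $c_1$, $c_2$ and $c$ small, in that order. As in the preceding proof, the side $\sigma=\alpha/(2L)$ is a multiple of $2^{-m}$.

Arrange the cubes in $G\asymp L^{d-1}$ groups of size $\lambda$, discarding the remainder. Mark one cube in each group. Let $E'_I$ be $E_I$ without its top-corner term, and put
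$$h_0=\lambda\sum_uE'_{I_u},\qquad h_1=\Big(h_0+\lambda\sum_{\text{marked }I}1_I\Big)1\{p_K\le1/2\}.$$
These are nonnegative combinations of indicators of null boxes and alternative boxes, respectively. The function $h_0$ vanishes on every cube.

Let $\varphi_0=z(1+h_0)$ and $\varphi_1=zh_1$, where $z$ makes the total mass $J$. The value of $z$ does not depend on the marks. For $c_1$ small, $J\int(h_0+h_1)\le s/2$. So the model lies in $\mathcal M(s)$, and $z\ge J/2$.

Each column $I_u\times(0,1/2]$ has null mass $\nu=z\sigma^d/2$. Its alternative mass is $\lambda\nu$ if it is marked and zero otherwise. Outside the columns, $\varphi_1\le\varphi_0$. The lfdr region $S=\{\varphi_1>\varphi_0\}$ is therefore the union of the marked columns, and
$$T(S)=G\lambda\nu\asymp s/L^d,\qquad V(S)=T(S)/\lambda\le qR(S)/2.$$
Choose $c_2$ so that $T(S)\ge r$. Then $T(S)\asymp r$, and
$$\lambda\nu=T(S)/G\asymp r\,(r/s)^{(d-1)/d}=(r/r_*)^{(2K-3)/(K-1)}.$$

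Fix one group and the marks in all other groups. Let $\psi^i(i')$ be the average of $\psi$ over column $i'$ when column $i$ is marked. Moving the mark changes the law of one observation by $\lambda\nu/J$ in total variation. Hence $|\psi^{i'}(i')-\psi^i(i')|\le\lambda\nu$.

Averaged over its mark, the contribution of this group to (8) is
$$\frac\nu\lambda\sum_i\Big\{\lambda\psi^i(i)-\sum_{i'}\psi^i(i')\Big\}=\frac\nu\lambda\sum_{i,i'}\{\psi^{i'}(i')-\psi^i(i')\}\le(\lambda\nu)^2.$$
So some choice of marks has $E(\mathrm{TP}-\mathrm{FP})\le G(\lambda\nu)^2=T(S)\lambda\nu$.

Repeating each set $b$ times multiplies both $E(\mathrm{TP}-\mathrm{FP})$ and $T(S)$ by $b$, and it leaves the ratio $r/r_*$ unchanged. Applying (9) completes the proof. ∎

## References

*A robust and powerful method for assessing replicability of high dimensional data* (2023). arXiv:2310.09701.

Aistleitner, C., Bilyk, D., and Nikolov, A. (2017). Tusnády's problem, the transference principle, and non-uniform QMC sampling. arXiv:1703.06127.

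Dai, J. Y., Stanford, J. L., and LeBlanc, M. (2022). A multiple-testing procedure for high-dimensional mediation hypotheses. *Journal of the American Statistical Association*, 117:198–213.

Deng, L., He, K., and Zhang, X. (2024). Joint mirror procedure: controlling false discovery rate for identifying simultaneous signals. *Biometrics*, 80.

Efron, B. (2008). Microarrays, empirical Bayes and the two-groups model. *Statistical Science*, 23:1–22.

Gao, F. (2013). Bracketing entropy of high dimensional distributions. In *High Dimensional Probability VI*. Birkhäuser.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Annals of Statistics*, 32:1035–1061.

Han, Q., Wang, T., Chatterjee, S., and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Annals of Statistics*, 47:2440–2471.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20.

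Heller, R. and Yekutieli, D. (2014). Replicability analysis for genome-wide association studies. *Annals of Applied Statistics*, 8:481–498.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24:234–248.

Kim, A. K. H., Kur, G., and Guntuboyina, A. (2024). Convergence rates for estimating multivariate scale mixtures of uniform densities. arXiv:2410.10251.

Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.

Liu, Z., Shen, J., Barfield, R., Schwartz, J., Baccarelli, A. A., and Lin, X. (2022). Large-scale hypothesis testing for causal mediation effects with applications in genome-wide epigenetic studies. *Journal of the American Statistical Association*, 117:67–81.

Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

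Pavlides, M. G. and Wellner, J. A. (2012). Nonparametric estimation of multivariate scale mixtures of uniform densities. *Journal of Multivariate Analysis*, 107:71–89.

Soloff, J. A., Xiang, D., and Fithian, W. (2024). The edge of discovery: controlling the local false discovery rate at the margin. *Annals of Statistics*, 52:580–601.

Storey, J. D. (2002). A direct approach to false discovery rates. *Journal of the Royal Statistical Society, Series B*, 64:479–498.

Sun, R., McCaw, Z., and Lin, X. (2023). Testing a large number of composite null hypotheses using conditionally symmetric multidimensional Gaussian mixtures in genome-wide studies. arXiv:2309.12584.

Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *Journal of the American Statistical Association*, 102:901–912.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

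Wang, J., Gui, L., Su, W. J., Sabatti, C., and Owen, A. B. (2022). Detecting multiple replicating signals using adaptive filtering procedures. *Annals of Statistics*, 50:1890–1909.
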